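# WEIGHT-DATA ALIGNMENT BEYOND RANDOM FEATURES: OPTIMAL ROTATION-INVARIANT LEARNING IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random feature regression generalizes better when the target weights are more strongly aligned with the leading directions of the data. We ask whether this remains true for the best rotation-invariant learner. This class contains fully connected networks of any depth trained by gradient descent from Gaussian initialization. We consider Gaussian covariates, teachers that depend on a fixed number of Gaussian random projections, covariance spectra bounded away from zero and infinity, and sample size proportional to dimension. We prove that, given the Gram matrix of the inputs, the teacher's preactivations are asymptotically Gaussian, with covariance an explicit function of that matrix. One learning problem can asymptotically simulate another exactly when the spectra of these covariances are in convex order. Consequently, among aligned problems, stronger alignment never increases the optimal asymptotic test error, provided an arbitrarily small fraction of extra samples is allowed. This holds for every bounded loss and every teacher satisfying a finite-information condition, which covers classification and noisy nonlinear regression. For noisy linear teachers and squared loss we find the optimal error exactly. Ridge regression attains it only in the absence of alignment, and anti-alignment can strictly reduce it.

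## 1 INTRODUCTION

A common explanation for the success of learning in high dimensions is that natural targets depend mostly on the directions in which natural inputs vary most. Mel & Pennington (2022) made this precise. They introduced a partial order on weight-data alignments and proved that the asymptotic test error of random feature regression respects it.

Their theorem concerns frozen features, a linear target and squared loss, and they name feature learning and other losses as open directions. These restrictions matter for its interpretation. A ridge penalty favors the leading directions of the data by construction, so the theorem might reflect only the preference of one algorithm. A network that learns its features need not share that preference.

We therefore optimize over algorithms. Random feature models and fully connected networks trained by gradient descent have a common symmetry: their predictions do not depend on the orthonormal basis in which the inputs are written. Such a learner can use alignment only as far as its sample reveals the relevant directions. In the proportional regime those directions cannot be estimated consistently. We determine what the sample does reveal, and use the answer to compare learning problems for nonlinear teachers and general losses.

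### 1.1 CONTRIBUTIONS

In the Gaussian model of Section 2, with bounded spectra and proportional asymptotics, we:

1. Prove that the teacher's preactivations, given the Gram matrix $K$, are asymptotically Gaussian with covariance $p(K)$ for an explicit function $p$ (Section 3.1);
2. Characterize when one problem can simulate another by randomizing its Gram matrix (Section 3.2);
3. Prove that, among aligned problems, stronger alignment never increases the error of the best invariant learner, for every teacher satisfying Assumption 2 and every bounded loss, up to an arbitrarily small fraction of extra samples (Section 3.3);
4. Compute the best squared error of any invariant learner on a noisy linear teacher, and show that the restriction to aligned problems cannot be dropped (Section 3.4).

### 1.2 RELATED WORK

The closest result is Proposition 3.3 of Mel & Pennington (2022), whose order adapts one of Tripuraneni et al. (2021). Alignment in ridge and kernel regression is also studied by Wu & Xu (2020) and Canatar et al. (2021). For other convex losses, d'Ascoli et al. (2021) and Loureiro et al. (2021) derive asymptotic formulas and examine alignment by evaluating them numerically.

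With feature learning, Ba et al. (2023) and Mousavi-Hosseini et al. (2023) show that a covariance spike aligned with the target improves the sample complexity of particular training procedures. Bhandarkar & Hanin (2026) relate the benefit of one gradient step in deep linear networks to such a spike. Our results concern general bounded spectra and the optimum over algorithms.

Exact optimal errors are known for generalized linear teachers with isotropic inputs (Barbier et al., 2019). For anisotropic linear regression, Lu et al. (2026) study the best spectral filter of the sample covariance and its data-driven approximation. Our Theorem 3.4 is a sharp bound against all invariant learners, including nonlinear ones. The use of invariance to prove lower bounds for networks goes back to Ng (2004); see also Li et al. (2021). App. A credits the tools used in the proofs.

## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP AND NOTATION

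Fix $k\ge1$. The teacher's weights $B\in\mathbb R^{n_0\times k}$ have independent $\mathcal N(0,\Sigma_\beta)$ columns. Given $B$, samples are drawn independently according to

$$
\mathbf x_i\sim\mathcal N(0,\Sigma),\qquad h_i=B^\top\mathbf x_i/\sqrt{n_0},\qquad y_i\sim P_{h_i}. \tag{1}
$$

Here $h\mapsto P_h$ is a fixed probability kernel from $\mathbb R^k$ to a standard Borel space. It may describe, for example, the remaining layers of a deep teacher. For $n$ points $X=[\mathbf x_1,\dots,\mathbf x_n]$, write

$$
K=X^\top X/n,\qquad H=X^\top B/\sqrt{n_0}\in\mathbb R^{n\times k}. \tag{2}
$$

A learner maps $m$ labeled samples and a test input to a possibly randomized prediction $\hat y$. It is *invariant* if applying the same orthogonal matrix to all $m+1$ inputs leaves the law of $\hat y$ unchanged. Equivalently, it uses the inputs only through their Gram matrix.

Examples include Gaussian random feature models with any loss. They also include fully connected networks with i.i.d. centered Gaussian first-layer weights, trained by gradient descent or SGD, with or without momentum and weight decay. Convolutional networks and coordinatewise methods such as Adam are not generally invariant.

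For a loss $\ell$, define the optimal test error

$$
E^*(m)=\inf_{\text{invariant learners}}\mathbb E\,\ell(y,\hat y), \tag{3}
$$

where the expectation includes $B$. The learner may be tuned to the spectra, the alignment and the kernel $P$, and has no computational restriction.

### 2.2 ASSUMPTIONS

Let $(\lambda_i,\mathbf e_i)$ be the eigenpairs of $\Sigma$, and put $q_i=\mathbf e_i^\top\Sigma_\beta\mathbf e_i$.

**Assumption 1.** *The eigenvalues of $\Sigma$ and $\Sigma_\beta$ lie in a fixed interval $[1/C_0,C_0]$. The measures $n_0^{-1}\sum_i\delta_{(\lambda_i,q_i)}$ converge weakly to a limiting joint spectral distribution (LJSD) $\mu$ with $\mathbb E_\mu[\lambda q]=1$.*

The two covariances need not commute. The multi-scale models of Mel & Pennington (2022) satisfy this assumption.

**Assumption 2.** *For some probability measure $P_*$ and constant $C$, we have $\mathrm{KL}(P_h\|P_*)\le C(1+|h|)^C$ for all $h$.*

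This holds for every teacher with finitely many labels, noisy or not. It also holds for $y=g(h)+\epsilon$ with $g$ polynomially bounded and $\epsilon$ nondegenerate Gaussian noise.

### 2.3 THE SIGNAL SPECTRUM

Suppose $n_0/n\to\phi\in(0,\infty)$. The following facts are classical (Silverstein, 1995; Silverstein & Choi, 1995). The eigenvalue distribution of $K$ converges almost surely to a compactly supported law $\nu$ with $\nu(\{0\})=(1-\phi)_+$. For $\operatorname{Im}z>0$, the function $\zeta$ defined by $\int(s-z)^{-1}d\nu(s)=-1/\zeta(z)$ satisfies

$$
z=\zeta+\phi\,\mathbb E_\mu\frac{\lambda\zeta}{\zeta-\lambda}. \tag{4}
$$

The transform $-1/\zeta$ extends continuously to $(0,\infty)$, where $\nu$ has density $\pi^{-1}\operatorname{Im}(-1/\zeta)$. Let $\mathcal S$ be the open set on which this density is positive.

**Definition 2.1.** *The signal profile is*

$$
p(s)=\mathbb E_\mu\!\left[\lambda q\,\frac{|\zeta(s)|^2}{|\lambda-\zeta(s)|^2}\right]\quad(s\in\mathcal S),\qquad p(s)=0\quad(s\notin\mathcal S). \tag{5}
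$$

*The signal spectrum $\mathcal L_{\mu,\phi}$ is the law of $p(s)$ for $s\sim\nu$.*

The signal spectrum has bounded support and mean one (Lemma B.1). At a negative real value of $\zeta$, the expectation in (5) is the formula for the bias in Mel & Pennington (2022). Here it is evaluated on the spectrum of $K$.

### 2.4 TWO WAYS TO COMPARE PROBLEMS

Let $\mu_1,\mu_2$ have the same $\lambda$-marginal. Following Mel & Pennington (2022), $\mu_1$ is *more strongly aligned* than $\mu_2$ if $\mathbb E_{\mu_1}[q|\lambda]/\mathbb E_{\mu_2}[q|\lambda]$ is nondecreasing. An LJSD is *aligned* if $\mathbb E[q|\lambda]$ is nondecreasing, *anti-aligned* if it is nonincreasing, and has *isotropic weights* if it is constant.

For two laws, write $\mathcal L_1\ge_{\rm cx}\mathcal L_2$ if $\int F\,d\mathcal L_1\ge\int F\,d\mathcal L_2$ for every convex $F$. When the means agree, this is equivalent to $\int_u^1\theta_1\ge\int_u^1\theta_2$ for all $u\in(0,1)$, where $\theta_j$ are the quantile functions.

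**Definition 2.2.** *We say that $\mu_1$ dominates $\mu_2$ if $\mathcal L_{\mu_1,\phi}\ge_{\rm cx}\mathcal L_{\mu_2,\phi}$ for every $\phi>0$. Their $\lambda$-marginals may differ.*

## 3 MAIN RESULTS

### 3.1 A GAUSSIAN EQUIVALENT FOR THE TEACHER

Given $K$, the eigenvectors of $\Sigma$ remain unknown, so $H$ is a mixture of Gaussians over the orthogonal group. Our first result replaces this mixture by a single Gaussian.

**Theorem 3.1.** *Under Assumption 1, as $n_0/n\to\phi$, the pair $(K,H)$ can be coupled with a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times k}$, independent of $K$, so that*

$$
\frac1n\,\mathbb E\big\|H-p(K)^{1/2}\Gamma\big\|_F^2\to0. \tag{6}
$$

For isotropic weights, $p(s)$ is proportional to $s$ on $\mathcal S$. To leading order, the only effect of alignment is to replace this linear profile by a nonlinear one.

### 3.2 WHEN ONE PROBLEM CAN SIMULATE ANOTHER

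Consider two problems with the same $n_0$ and $k$, and with LJSDs $\mu_1,\mu_2$. Say that problem 1 *simulates* problem 2 if $(K_1,H_1)$ and $(K_2,H_2)$ admit couplings such that

$$
K_2\text{ is independent of }H_1\text{ given }K_1,\qquad \mathbb E\|H_1-H_2\|_F^2=o(n). \tag{7}
$$

A learner facing problem 1 can then randomize its Gram matrix, without looking at the labels, and obtain nearly an instance of problem 2.

**Theorem 3.2.** *Under Assumption 1, as $n_0/n\to\phi$, problem 1 simulates problem 2 if and only if $\mathcal L_{\mu_1,\phi}\ge_{\rm cx}\mathcal L_{\mu_2,\phi}$.*

An optimal learner need not be robust to the small discrepancy in (7). A few additional samples compensate for it.

**Theorem 3.3.** *Let two problems satisfy Assumption 1 and share a kernel $P$ satisfying Assumption 2. Suppose $\mu_1$ dominates $\mu_2$. Then, for every bounded loss and every $\delta>0$, as $n_0/m\to\phi\in(0,\infty)$,*

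$$
\limsup_{m\to\infty}\Big[E_1^*\big(\lceil(1+\delta)m\rceil\big)-E_2^*(m)\Big]\le0. \tag{8}
$$

*The same holds for squared loss if the labels have uniformly bounded fourth moments.*

### 3.3 ALIGNMENT AND ANISOTROPY REDUCE THE OPTIMAL ERROR

**Proposition 3.1.** *Under Assumption 1, if $\mu_2$ is aligned and $\mu_1$ is more strongly aligned than $\mu_2$, then $\mu_1$ dominates $\mu_2$.*

Combining this with Theorem 3.3 answers the question in the introduction.

**Corollary 3.1.** *Under Assumptions 1 and 2, if $\mu_2$ is aligned and $\mu_1$ is more strongly aligned than $\mu_2$, then (8) holds for every bounded loss.*

Domination also compares different input spectra, which the alignment order cannot do.

**Proposition 3.2.** *Under Assumption 1, suppose $\mu_1,\mu_2$ have isotropic weights and the law of $\lambda/\mathbb E\lambda$ is larger in convex order under $\mu_1$. Then $\mu_1$ dominates $\mu_2$. Consequently, every aligned LJSD dominates the white problem $\Sigma=\Sigma_\beta=I$.*

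### 3.4 THE OPTIMAL ERROR FOR LINEAR TARGETS

Now let $k=1$ and $y=h+\epsilon$, with $\epsilon\sim\mathcal N(0,\sigma_\epsilon^2)$ and $\sigma_\epsilon>0$. We use squared loss, including the noise on the test label.

**Theorem 3.4.** *For this teacher, under Assumption 1, as $n_0/m\to\phi$,*

$$
E^*(m)\to E_\mu^*:=\left(\int\frac{d\nu(s)}{p(s)+\sigma_\epsilon^2}\right)^{-1}. \tag{9}
$$

No invariant network can do better asymptotically, whatever its width, depth or training time. The bound is attained by an explicit predictor. Make the test input point number $n=m+1$, and set

$$
\hat y_f=-\frac{1}{f(K)_{nn}}\sum_{i<n}f(K)_{ni}\,y_i,\qquad f=\frac1{p+\sigma_\epsilon^2}. \tag{10}
$$

Taking $f(s)=1/(s+\gamma)$ instead gives ridge regression.

**Proposition 3.3.** *In the setting of Theorem 3.4, ridge regression attains $E^*_\mu$ for some fixed $\gamma>0$ if and only if $\mu$ has isotropic weights.*

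For random feature regression, anti-aligned weights are never easier than isotropic ones. This part of the ordering does not carry over to the optimal learner.

**Proposition 3.4.** *There are $\phi$, $\sigma_\epsilon$ and an anti-aligned two-scale LJSD for which $E_\mu^*$ is strictly smaller than for isotropic weights on the same inputs.*

Thus the hypothesis that $\mu_2$ is aligned cannot be removed from Proposition 3.1.

## 4 CONCLUSIONS

In the Gaussian proportional model, the benefit of stronger alignment among aligned problems is a property of the learning problem. The more aligned problem can simulate the less aligned one, so the comparison extends to nonlinear teachers, general losses and the best invariant learner. The cost of anti-alignment, in contrast, depends on the algorithm.

Our comparison concerns the optimum over learners. It does not assert monotonicity for each fixed training procedure, and the learner built for Theorem 3.3 need not be efficient. We have not obtained an error formula for nonlinear teachers. Teachers of growing width, unbounded spectra and non-Gaussian inputs also remain to be treated.

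## REFERENCES

- J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu. Learning in the presence of low-dimensional structure: a spiked random matrix perspective. *NeurIPS*, 2023.
- J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.
- S. Bhandarkar, B. Hanin. Investigating the early signatures of feature learning in deep linear networks. arXiv:2610.37834, 2026.
- D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 1953.
- A. Canatar, B. Bordelon, C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nat. Commun.*, 2021.
- S. d'Ascoli, M. Gabrié, L. Sagun, G. Biroli. On the interplay between data structure and loss function in classification problems. *NeurIPS*, 2021.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
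- O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Relat. Fields*, 2011.
- Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.
- B. Loureiro et al. Learning curves of generic features maps for realistic datasets with a teacher-student model. *NeurIPS*, 2021.
- T. Lu, G. Goodhill, H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.
- A. Marshall, I. Olkin, B. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.
- G. Mel, J. Pennington. Anisotropic random feature regression in high dimensions. *ICLR*, 2022.
- A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.
- A. Mousavi-Hosseini, D. Wu, T. Suzuki, M. Erdogdu. Gradient-based feature learning under structured data. *NeurIPS*, 2023.
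- A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.
- M. Pinsker. *Information and Information Stability of Random Variables and Processes*. Holden-Day, 1964.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- F. Rubio, X. Mestre. Spectral convergence for a general class of random matrices. *Statist. Probab. Lett.*, 2011.
- Y. Sheena, A. Takemura. Inadmissibility of non-order-preserving orthogonally invariant estimators of the covariance matrix in the case of Stein's loss. *J. Multivariate Anal.*, 1992.
- J. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
- J. Silverstein, S. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
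- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.
- N. Tripuraneni, B. Adlam, J. Pennington. Covariate shift in high-dimensional random feature regression. arXiv, 2021.
- D. Wu, J. Xu. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*, 2020.

---

# Supplementary Material

Constants $C$ do not depend on the dimension. Sections C and D use Theorems 3.1 and 3.4, whose proofs in Section E depend only on Section B.

## A ADDITIONAL DISCUSSION OF RELATED WORK

The variance profile (5) is a form of the eigenvector overlap formula of Ledoit & Péché (2011). Theorem 3.1 adds that these second moments determine the conditional law to leading order. The monotonicity of the numbers $\alpha_a$ in Section E.1 is known from covariance estimation (Sheena & Takemura, 1992).

Condition (7) is an asymptotic version of the comparison of experiments of Blackwell (1953). The chain-rule argument in Section D.2 follows the idea of the pinning lemmas of Montanari (2008) and Raghavendra & Tan (2012). Formula (9) is analogous to Kolmogorov's interpolation formula for stationary processes, and its lower bound is a van Trees argument. The facts about majorization are in Marshall et al. (2011).

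## B USEFUL IDENTITIES

### B.1 SPECTRAL COORDINATES

Let $r=\min(n_0,n)$. Let $s_1,\dots,s_r$ be the nonzero eigenvalues of $K$, which are almost surely distinct, and put $s_a=0$ for $a>r$. We write $\mathbf s$ for this list. Given $K$, choose a corresponding orthonormal eigenbasis $U=[u_1,\dots,u_n]$ uniformly at random. Put $v_a=Xu_a/\sqrt{ns_a}$ for $a\le r$, and complete these vectors uniformly at random to an orthogonal matrix $V$.

The law of $X$ is invariant under right multiplication by orthogonal matrices. Hence $U$ is Haar distributed and independent of $(\mathbf s,V,B)$. Define

$$
w=V^\top B,\qquad M=U^\top H.
$$

Their rows satisfy

$$
M_a=\sqrt{ns_a/n_0}\;w_a\quad(a\le r),\qquad M_a=0\quad(a>r). \tag{S1}
$$

In particular, $U$ is independent of $(\mathbf s,M)$. We also use the standard facts that $\|K\|$ has bounded moments and exceeds a suitable constant with exponentially small probability.

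### B.2 PROPERTIES OF THE SIGNAL PROFILE

For $s\in\mathcal S$, take imaginary parts in (4), and in (4) divided by $\zeta$. This gives

$$
\phi\,\mathbb E\frac{\lambda^2}{|\lambda-\zeta|^2}=1,\qquad c(s):=\phi\,\mathbb E\frac{\lambda}{|\lambda-\zeta|^2}=\frac{s}{|\zeta|^2}. \tag{S2}
$$

Thus $\omega_s(\lambda)=\phi\lambda/(c(s)|\lambda-\zeta(s)|^2)$ is a probability density with respect to the law of $\lambda$, and

$$
p(s)=\frac s\phi\,\bar q(s),\qquad \bar q(s):=\mathbb E[q\,\omega_s(\lambda)]\in[1/C_0,C_0]. \tag{S3}
$$

So $p$ is bounded and continuous $\nu$-almost everywhere. We set $\bar q=1$ outside $\mathcal S$. Since $r/n\to\nu(\mathcal S)$, only $o(n)$ nonzero eigenvalues lie outside $\mathcal S$, almost surely.

**Lemma B.1.** *Almost surely, $n_0^{-1}\sum_{a\le r}s_a(v_a^\top\Sigma_\beta v_a)\delta_{s_a}$ converges weakly to $p\nu$, which has mass one and Stieltjes transform $\mathbb E[\lambda q/(\lambda-\zeta(z))]$. Moreover, for $\mu$-almost every $\lambda$,*

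$$
\int_{\mathcal S}\frac{|\zeta(s)|^2}{|\lambda-\zeta(s)|^2}\,d\nu(s)=1. \tag{S4}
$$

*Proof.* Let $S=XX^\top/n$. For deterministic $T$ of bounded operator norm and $\operatorname{Im}z>0$, the deterministic equivalent of Rubio & Mestre (2011) gives

$$
\frac1{n_0}\operatorname{tr}T\Big[(S-z)^{-1}-\frac\zeta z(\Sigma-\zeta)^{-1}\Big]\to0\quad\text{a.s.}
$$

The Stieltjes transform of the weighted measure is $n_0^{-1}\operatorname{tr}\Sigma_\beta[I+z(S-z)^{-1}]$. It therefore converges to the stated expression. The supports are eventually bounded, so the measures converge weakly. The limit has mass $\mathbb E[\lambda q]$, because $\zeta(z)/z\to1$ at infinity.

The limit is dominated by $Cs\,\nu(ds)$, so it is absolutely continuous and carried by $\mathcal S$. By Stieltjes inversion, its density is $\pi^{-1}\operatorname{Im}\zeta\;\mathbb E[\lambda q/|\lambda-\zeta|^2]$. Dividing by the density $\pi^{-1}\operatorname{Im}\zeta/|\zeta|^2$ of $\nu$ gives $p$.

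The identity $\int p\,d\nu=\mathbb E[\lambda q]$ applies in particular to $\Sigma_\beta=g(\Sigma)$, for every positive continuous $g$. Fubini's theorem then yields (S4). ∎

**Lemma B.2.** *The function $\operatorname{Re}\zeta(s)$ is nondecreasing on $\mathcal S$.*

*Proof.* For $s<s'$, with corresponding values $\zeta,\zeta'$, equation (4) gives

$$
s'-s=(\zeta'-\zeta)\left(1-\phi\,\mathbb E\frac{\lambda^2}{(\zeta-\lambda)(\zeta'-\lambda)}\right).
$$

By Cauchy–Schwarz and (S2), the last factor has nonnegative real part. It is nonzero, so its reciprocal also has nonnegative real part. ∎

## C PROOFS OF PROPOSITIONS

### C.1 PROPOSITION 3.1

We use the single-crossing criterion. If the difference of two probability densities changes sign at most once, from negative to positive, then the first law is stochastically larger.

*Step 1: $p_2$ is nondecreasing on $\{0\}\cup\mathcal S$.* Take $s<s'$ in $\mathcal S$. By (S2), both $\phi\lambda^2/|\lambda-\zeta'|^2$ and $\phi\lambda^2/|\lambda-\zeta|^2$ are probability densities. Their difference has the sign of $|\lambda-\zeta|^2-|\lambda-\zeta'|^2$, which is affine and nondecreasing in $\lambda$ by Lemma B.2. Integrating $1/\lambda$ against them gives $c(s')\le c(s)$.

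Next, $\omega_{s'}-\omega_s$ has the sign of

$$
c(s)|\lambda-\zeta|^2-c(s')|\lambda-\zeta'|^2.
$$

This function is convex in $\lambda$, and equals $s-s'<0$ at $\lambda=0$. It therefore crosses zero at most once on $(0,\infty)$, upward. Since $\mu_2$ is aligned, $\bar q_2(s')\ge\bar q_2(s)$. Equation (S3) proves the claim.

*Step 2: comparison of tails.* For $\lambda<\lambda'$ satisfying (S4), the two integrands there are probability densities in $s$. The one at $\lambda'$ minus the one at $\lambda$ has the sign of $2\operatorname{Re}\zeta(s)-\lambda-\lambda'$. By Lemma B.2, for each $t\ge0$,

$$
\lambda\longmapsto\int_{\mathcal S\cap(t,\infty)}\frac{|\zeta|^2}{|\lambda-\zeta|^2}\,d\nu
$$

is nondecreasing on a set of full measure. The densities $\lambda\mathbb E_{\mu_1}[q|\lambda]$ and $\lambda\mathbb E_{\mu_2}[q|\lambda]$ also cross at most once, upward. Hence

$$
\int_{s>t}p_1\,d\nu\ge\int_{s>t}p_2\,d\nu. \tag{S5}
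$$

*Step 3: convex order.* For $u\le\nu(\mathcal S)$, choose $t$ with $\nu((t,\infty))=u$. By Step 1, the right side of (S5) equals $\int_{1-u}^1\theta_2$. The left side is at most $\int_{1-u}^1\theta_1$. For larger $u$, both quantile integrals equal one. This proves the convex order at every $\phi$. ∎

### C.2 PROPOSITION 3.2

Rescale so that $\mathbb E\lambda=1$. By (S3), the signal spectrum is then the law of $s/\phi$ under $\nu$.

Let $Z$ be an $n_0\times n$ standard Gaussian matrix, and let $F$ be convex and Lipschitz. The function $\Lambda\mapsto\mathbb E\operatorname{tr}F(Z^\top\Lambda Z/n)$ is convex and symmetric in the entries of the diagonal matrix $\Lambda$. It is therefore monotone under majorization.

Take the entries of $\Lambda_j$ to be the averages of the quantile function of $\lambda$ under $\mu_j$ over $n_0$ equal intervals. Then $\Lambda_1$ majorizes $\Lambda_2$. Dividing by $n$ and passing to the limit gives $\nu_1\ge_{\rm cx}\nu_2$.

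Finally, an aligned LJSD dominates isotropic weights on the same inputs by Proposition 3.1. These in turn dominate the white problem. ∎

### C.3 PROPOSITION 3.3

By Lemma E.2, the limiting error of ridge regression is

$$
\frac{\int f^2(p+\sigma_\epsilon^2)\,d\nu}{(\int f\,d\nu)^2},\qquad f(s)=\frac1{s+\gamma}.
$$

By the equality case of Cauchy–Schwarz, this equals (9) exactly when $p+\sigma_\epsilon^2$ is proportional to $s+\gamma$ almost everywhere. For isotropic weights, take $\gamma=\phi\sigma_\epsilon^2\mathbb E\lambda$.

Conversely, suppose $p=as+b$ almost everywhere. Lemma B.1 and (4) give

$$
\mathbb E\frac{\lambda q}{\lambda-\zeta}=a\phi\,\mathbb E\frac{\lambda}{\lambda-\zeta}-\frac b\zeta
$$

on an open set of $\zeta$. Since $\lambda\ge1/C_0$, uniqueness of Stieltjes transforms gives $b=0$ and $\mathbb E[q|\lambda]=a\phi$. ∎

### C.4 PROPOSITION 3.4

Take $\phi=1/4$. Let $(\lambda,q)$ equal $(1/4,\,2/t)$ with probability $t$, and $(1,\,1/(2-2t))$ otherwise. This LJSD is normalized, and is anti-aligned for small $t$.

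As $t\to0$, the rank inequality for spectral distributions shows that $\nu$ tends to the white Marchenko–Pastur law, supported on $\{0\}\cup[1/4,9/4]$. For that law, $z=\zeta+\zeta/(4(\zeta-1))$ and $\zeta(1/6)=1/4$. By Lemma B.1, the Stieltjes transform of $p\nu$ tends to

$$
\frac{1}{2(1-\zeta(z))}+\frac1{2(1/4-\zeta(z))},
$$

which has a pole at $z=1/6$. A small interval around $1/6$ thus has $p\nu$-mass bounded below, while its $\nu$-mass vanishes. Cauchy–Schwarz gives $\int p^2d\nu\to\infty$.

For isotropic weights, $p=s/(\phi\,\mathbb E\lambda)$ stays bounded. Fix $t$ so small that the anti-aligned profile has the larger second moment. Both profiles satisfy

$$
\int\frac{d\nu}{p+\sigma_\epsilon^2}=\sigma_\epsilon^{-2}-\sigma_\epsilon^{-4}+\sigma_\epsilon^{-6}\int p^2d\nu+O(\sigma_\epsilon^{-8}).
$$

The claim follows from (9) for large $\sigma_\epsilon$. ∎

## D PROOFS OF THEOREMS 3.2 AND 3.3

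### D.1 THEOREM 3.2

**Sufficiency.** In each problem, reorder the eigenvalues so that $p_j(s_a)$ is nondecreasing in $a$. The eigenbasis $U_j$ remains Haar and independent of $(\mathbf s_j,M_j)$.

Fix $L$, and split the indices into consecutive blocks $J_1,\dots,J_L$ of size $n/L+O(1)$. Let $\theta_{j,b}$ be the average of the quantile function of $\mathcal L_{\mu_j,\phi}$ over $((b-1)/L,b/L)$. Let $\Delta_j$ be diagonal, with entries $\sqrt{\theta_{j,b}}$ on $J_b$.

The sorted values $p_j(s_a)$ converge to this quantile function in $L^1$. Hence Theorem 3.1 gives a coupling of $(\mathbf s_j,M_j)$ with a standard Gaussian $\Gamma_j$, independent of $\mathbf s_j$, such that

$$
\limsup_n\frac1n\mathbb E\|M_j-\Delta_j\Gamma_j\|_F^2\le\varepsilon_L,\qquad\varepsilon_L\to0\text{ as }L\to\infty. \tag{S6}
$$

We take $(\mathbf s_1,M_1,\Gamma_1)$ independent of $U_1$.

By the convex order, $(\theta_{1,b})$ majorizes $(\theta_{2,b})$. The Hardy–Littlewood–Pólya theorem gives a doubly stochastic $T$ with $\theta_{2,b}=\sum_cT_{bc}\theta_{1,c}$. Choose a permutation matrix $\Pi$ that sends $T_{bc}n/L+O(1)$ indices of $J_c$ into $J_b$. With independent Haar rotations $O_b$ on the blocks, set

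$$
O=(O_1\oplus\dots\oplus O_L)\Pi.
$$

Let $Z_b$ be block $b$ of $\Pi\Delta_1\Gamma_1$. The law of large numbers gives $(L/n)Z_b^\top Z_b\to\theta_{2,b}I_k$ in $L^1$. By polar decomposition,

$$
O_bZ_b=F_b(Z_b^\top Z_b)^{1/2},
$$

where the $F_b$ are independent uniform orthonormal $k$-frames. Let $G_b$ be independent $k\times k$ standard Wishart matrices with $|J_b|$ degrees of freedom. The matrix $\Gamma_2$ with blocks $F_bG_b^{1/2}$ is standard Gaussian. Since $(L/n)G_b\to I_k$ in $L^1$,

$$
\mathbb E\|O\Delta_1\Gamma_1-\Delta_2\Gamma_2\|_F^2=o(n). \tag{S7}
$$

Now draw $\mathbf s_2$ independently of everything so far. Draw $M_2$ given $(\mathbf s_2,\Gamma_2)$ from the coupling (S6). Define

$$
U_2=U_1O^\top,\qquad K_2=U_2\operatorname{diag}(\mathbf s_2)U_2^\top,\qquad H_2=U_2M_2.
$$

Since $U_1$ is Haar and independent of $(O,\mathbf s_2,M_2)$, so is $U_2$. Thus $(K_2,H_2)$ has exactly the law of problem 2. The matrix $K_2$ is built from $K_1$ and independent randomness, as (7) requires.

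Finally, $\|H_1-H_2\|_F=\|OM_1-M_2\|_F$. By (S6) and (S7), its mean square is at most $(4\varepsilon_L+o(1))n$. Let $L\to\infty$ sufficiently slowly.

**Necessity.** Suppose (7) holds. Draw the matrix $\Gamma$ of Theorem 3.1 for problem 1 from its conditional law given $(K_1,H_1)$. By (7), it is independent of $(K_1,K_2)$.

Let $Q$ project onto $\lfloor un\rfloor$ leading eigenvectors of $p_2(K_2)$, chosen as a function of $K_2$. Theorem 3.1 for both problems, together with (7), gives

$$
\int_{1-u}^1\theta_2=\lim\frac{\mathbb E\|QH_2\|_F^2}{nk}=\lim\frac{\mathbb E\|QH_1\|_F^2}{nk}=\lim\frac{\mathbb E\operatorname{tr}Q\,p_1(K_1)}n\le\int_{1-u}^1\theta_1.
$$

The last step is Ky Fan's maximum principle. Both signal spectra have mean one, so they are in convex order. ∎

### D.2 THEOREM 3.3

Assume $0\le\ell\le1$, and put $n=\lceil(1+\delta)m\rceil+1$. Theorem 3.2, at aspect ratio $\phi/(1+\delta)$, gives a coupling (7). Applying a common random permutation makes it exchangeable in the $n$ points.

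Given $B$, each preactivation has law $\mathcal N(0,B^\top\Sigma B/n_0)$. This covariance tends to $I_k$ in probability. So in both problems a preactivation tends to $\mathcal N(0,I_k)$ in total variation, and has bounded moments.

*Step 1: quantizing the labels.* For a finite partition of the label space, let $[y]$ be the cell containing $y$. Define

$$
e(h)=\sum_{\text{cells }A}P_h(A)\,\mathrm{KL}\big(P_h(\cdot|A)\,\|\,P_*(\cdot|A)\big).
$$

This is $\mathrm{KL}(P_h\|P_*)$ minus the divergence between the quantized laws. It decreases to zero along a refining sequence of partitions that generates the Borel sets (Pinsker, 1964).

Fix $\eta>0$. By Assumption 2 and dominated convergence, some partition has Gaussian mean of $e$ below $\eta$. Uniform integrability then gives $\mathbb Ee(h_i)\le\eta$ in both problems for all large $n$.

Put $\bar\ell(A,a)=\int\ell(y,a)P_*(dy|A)$. If a prediction $a$ is independent of $y_i$ given $(K,H)$, Pinsker's inequality yields

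$$
\big|\mathbb E\ell(y_i,a)-\mathbb E\bar\ell([y_i],a)\big|\le\sqrt\eta. \tag{S8}
$$

*Step 2: coupling the labels.* Given the coupled Gram matrices and preactivations, draw the label pairs independently across points. At each point, couple

$$
Y_i=[y_{1,i}],\qquad Y_i'=[y_{2,i}]
$$

maximally. We have $\mathbb E|h_{1,i}-h_{2,i}|^2\to0$. Each function $h\mapsto P_h(A)$ can be approximated in Gaussian $L^1$ by bounded Lipschitz functions. Therefore

$$
\mathbb P(Y_i\ne Y_i')\to0. \tag{S9}
$$

Write $\mathsf H$ for Shannon entropy and $I$ for mutual information. By Fano's inequality, $\mathsf H(Y|Y')$ and $\mathsf H(Y'_{\le m}|Y_{\le m})$ are $o(n)$.

*Step 3: the other problem's labels carry little extra information.* Let $W=(y_{2,1},\dots,y_{2,m})$. The chain rule gives

$$
\begin{aligned}
I(W;Y_{>m}\mid K_2,Y_{\le m})
&\le\mathsf H(Y'_{\le m}|Y_{\le m})+I(W;Y,Y'\mid K_2,Y_{\le m},Y'_{\le m})\\
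&\le\mathsf H(Y'_{\le m}|Y_{\le m})+I(W;Y,Y'\mid K_2,Y'_{\le m})\\
&\le\mathsf H(Y'_{\le m}|Y_{\le m})+\mathsf H(Y|Y')+I(W;Y'_{>m}\mid K_2,Y'_{\le m}).
\end{aligned}
$$

By data processing, the last term is at most $I(W;H_2\mid K_2,Y'_{\le m})$. Comparing the conditional law of $W$ with $\bigotimes_{i\le m}P_*(\cdot|Y_i')$ bounds this by $\sum_{i\le m}\mathbb Ee(h_{2,i})\le m\eta$.

The left side equals $\sum_{i>m}I(W;Y_i\mid K_2,Y_{<i})$, a sum of at least $\delta m$ terms. Some $i>m$ therefore satisfies

$$
I(W;Y_i\mid K_2,Y_{<i})\le\eta/\delta+o(1). \tag{S10}
$$

*Step 4: the learner.* Take an invariant learner for problem 2 with error $E_2^*(m)+o(1)$. Let $a(K_2,W)$ be its prediction at point $i$ after training on the first $m$ points. By (S8) and (S9),

$$
\mathbb E\bar\ell\big(Y_i,a(K_2,W)\big)\le E_2^*(m)+\sqrt\eta+o(1).
$$

For problem 1, put the test input at position $i$ and the $n-1$ training samples in the other positions. The learner proceeds as follows.

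1. Draw $K_2$ from its conditional law given $K_1$.
2. Draw $W'$ from the conditional law of $W$ given $(K_2,Y_{<i})$.
3. Output $a(K_2,W')$.

This learner is invariant. By (7), it reproduces the joint law of $(K_2,Y)$ in the coupling. The divergence of the law of $(K_2,Y_{\le i},W)$ from that of $(K_2,Y_{\le i},W')$ is the information in (S10). Pinsker's inequality and (S8) now give

$$
E_1^*(n-1)\le E_2^*(m)+2\sqrt\eta+\sqrt{\eta/\delta}+o(1).
$$

Letting $\eta\to0$ proves (8).

For squared loss, let $y^{(t)}$ be $y$ clipped to $[-t,t]$. Apply (8) to the loss $(y^{(t)}-a)^2$ with $|a|\le t$. The square roots of the clipped and unclipped optimal errors differ by at most $\|y-y^{(t)}\|_{L^2}$. This tends to zero uniformly as $t\to\infty$. ∎

## E PROOFS OF THEOREMS 3.1 AND 3.4

### E.1 TWO ROTATION IDENTITIES

We use the coordinates of Section B.1. Let $D$ be the $n_0\times n_0$ diagonal matrix of the $s_a$, and put

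$$
A=V^\top\Sigma^{-1}V,\qquad\xi=V^\top\Sigma_\beta^{-1}Vw.
$$

The density of $X$ is proportional to $\exp(-\frac n2\operatorname{tr}AD)$, and Lebesgue measure is invariant under left rotations of $X$. So, given $\mathbf s$, the pair $(V,w)$ has density proportional to

$$
\exp\Big(-\frac n2\operatorname{tr}AD-\frac12\operatorname{tr}w^\top V^\top\Sigma_\beta^{-1}Vw\Big) \tag{S11}
$$

with respect to Haar measure times Lebesgue measure. In particular, $\bar\xi:=\mathbb E[\xi\mid\mathbf s,w]$ is minus the gradient of the log-density of $w$ given $\mathbf s$.

Replace $V$ by $Ve^{t\Omega}$, with $\Omega$ antisymmetric. The Haar integral of (S11) does not change. Differentiating at $t=0$ for every $\Omega$ gives

$$
\mathbb E\big[\,n[A,D]+\xi w^\top-w\xi^\top\ \big|\ \mathbf s,w\big]=0. \tag{S12}
$$

Next integrate out $w$. The density of $V$ is proportional to $e^{-\Psi}$, with $\Psi=\frac n2\operatorname{tr}AD$. Along a rotation of columns $a$ and $c$,

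$$
(\Psi')^2=n^2(s_a-s_c)^2A_{ac}^2,\qquad\Psi''=n(s_a-s_c)(A_{cc}-A_{aa}).
$$

Invariance of the Haar integral gives $\mathbb E[(\Psi')^2|\mathbf s]=\mathbb E[\Psi''|\mathbf s]$. With $\alpha_a=\mathbb E[A_{aa}|\mathbf s]$, this reads

$$
n^2(s_a-s_c)^2\,\mathbb E[A_{ac}^2|\mathbf s]=n(s_a-s_c)(\alpha_c-\alpha_a). \tag{S13}
$$

The left side is nonnegative, so $\alpha_a$ is nonincreasing in $s_a$. Since $0\le\alpha_a\le C_0$, its oscillations over disjoint spectral intervals sum to at most $C_0$.

### E.2 THE SCORE IS ASYMPTOTICALLY LINEAR

**Lemma E.1.** *We have $\displaystyle\mathbb E\sum_{a\le r}\big|\bar\xi_a-w_a/\bar q(s_a)\big|^2=o(n)$.*

*Proof.* Fix $\tau\in(0,1)$. Choose finitely many disjoint, nondegenerate compact intervals $I_b\subset\mathcal S$ that cover all but $\tau$ of the $\nu$-mass of $\mathcal S$. Require that each has length at most $\tau$, and that $\bar q$ oscillates by at most $\tau$ on each. Constants $C$ below do not depend on $\tau$.

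Fix one interval. Let $J=\{a:s_a\in I_b\}$ and $\kappa=n\nu(I_b)$, and let $\bar q_b$ be the $\nu$-average of $\bar q$ on $I_b$. Convergence of the spectrum, Lemma B.1 and (S3) give

$$
\frac{|J|}\kappa\to1,\qquad\frac1\kappa\sum_{a\in J}v_a^\top\Sigma_\beta v_a\to\bar q_b. \tag{S14}
$$

These quantities are bounded, so they converge in every finite moment.

Put $T=n[A_{JJ},D_{JJ}]$. Take the $(J,J)$ block of (S12) and multiply on the right by $w_J$. Rearranging gives

$$
-\kappa\bar q_b\Big(\bar\xi_J-\frac{w_J}{\bar q_b}\Big)=\mathbb E\Big[Tw_J+\xi_J\big(w_J^\top w_J-\kappa\bar q_bI_k\big)-w_J\big(\xi_J^\top w_J-\kappa I_k\big)\ \Big|\ \mathbf s,w\Big]. \tag{S15}
$$

Given $(\mathbf s,V)$, the matrices $w_J,\xi_J$ are jointly Gaussian with bounded covariance operator. Their Frobenius norms are $O(\sqrt n)$ in $L^4$. The products $w_J^\top w_J$ and $\xi_J^\top w_J$ have conditional means

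$$
\Big(\sum_{a\in J}v_a^\top\Sigma_\beta v_a\Big)I_k\qquad\text{and}\qquad|J|\,I_k,
$$

with fluctuations $O(\sqrt n)$ in $L^4$. By (S14), the last two terms inside (S15) have mean square $o(n^3)$.

For the first term, let $o_b$ be the oscillation of $\alpha_a$ over $J$. Equation (S13) gives

$$
\mathbb E\big[\|Tw_J\|_F^2\,\big|\,\mathbf s\big]\le kC_0\,\mathbb E\big[\|T\|_F^2\,\big|\,\mathbf s\big]\le kC_0\,n\tau|J|^2o_b.
$$

Apply Jensen's inequality to (S15), divide by $(\kappa\bar q_b)^2$, and use (S14). We obtain

$$
\mathbb E\|\bar\xi_J-w_J/\bar q_b\|_F^2\le C\tau n\,\mathbb Eo_b+o(n).
$$

Because $\sum_bo_b\le C_0$, the sum over all intervals is at most $C\tau n+o(n)$.

Replacing $\bar q_b$ by $\bar q(s_a)$ costs at most $C\tau^2n$. The expected number of indices $a\le r$ outside the intervals is at most $(\tau+o(1))n$. Each contributes at most $C$ conditionally on $\mathbf s$. Let $n\to\infty$, and then $\tau\to0$. ∎

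### E.3 PROOF OF THEOREM 3.1

Let $\mathcal G$ be a nondegenerate Gaussian law with covariance at most $C_0I$. The logarithmic Sobolev inequality (Gross, 1975) and the transportation inequality (Talagrand, 1996) together give

$$
W_2^2(\mathcal P,\mathcal G)\le C_0^2\int\Big|\nabla\log\frac{d\mathcal P}{d\mathcal G}\Big|^2d\mathcal P.
$$

Conditionally on $\mathbf s$, apply this with $\mathcal P$ the law of $(w_a)_{a\le r}$ and $\mathcal G=\bigotimes_{a\le r}\mathcal N(0,\bar q(s_a)I_k)$. The score of a marginal is the conditional expectation of the corresponding part of the full score. So the right side has expectation $o(n)$, by Jensen's inequality and Lemma E.1.

There are therefore independent standard Gaussian rows $\Gamma_a^\circ$, $a\le n$, independent of $\mathbf s$, with

$$
\mathbb E\sum_{a\le r}\big|w_a-\sqrt{\bar q(s_a)}\,\Gamma_a^\circ\big|^2=o(n).
$$

We construct them independently of $U$. Equations (S1) and (S3) now give

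$$
\mathbb E\sum_{a\le n}\big|M_a-\sqrt{p(s_a)}\,\Gamma_a^\circ\big|^2=o(n).
$$

Here the $o(n)$ nonzero eigenvalues outside $\mathcal S$ contribute $o(n)$. The exponentially unlikely event that $\|K\|$ is large is negligible by Cauchy–Schwarz. Finally, $\Gamma=U\Gamma^\circ$ is standard Gaussian, independent of $K$, and satisfies (6). ∎

### E.4 PROOF OF THEOREM 3.4

Let $n=m+1$, and let $y=H+\epsilon\in\mathbb R^n$ include the test label as its last entry.

**Lemma E.2.** *Let $f$ be bounded and continuous $\nu$-almost everywhere, with $f(s)\ge c/(1+s)$ for some $c>0$. Then the predictor $\hat y_f$ in (10) satisfies*

$$
\mathbb E(y_n-\hat y_f)^2\to\frac{\int f^2(p+\sigma_\epsilon^2)\,d\nu}{(\int f\,d\nu)^2}.
$$

*Proof.* The residual is $(f(K)y)_n/f(K)_{nn}$. The last row of $U$ is uniform on the sphere and independent of $(\mathbf s,U^\top y)$. Hence $f(K)_{nn}\to\int f\,d\nu$ in probability. Its reciprocal and the numerator have bounded moments of all orders. By exchangeability and Theorem 3.1,

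$$
\mathbb E(f(K)y)_n^2=\frac1n\mathbb E|f(K)y|^2\to\int f^2(p+\sigma_\epsilon^2)\,d\nu. \tag{S16}
$$

The claim follows. ∎

From now on take $f=1/(p+\sigma_\epsilon^2)$. Lemma E.2 proves the upper bound in (9).

For the lower bound, define $\rho=\sigma_\epsilon^{-2}\,\mathbb E[\epsilon\mid K,y]$. Any invariant prediction $\hat y$ is a function of $K$, $y_{<n}$ and independent randomness. If its error is finite, then

$$
\mathbb E[(y_n-\hat y)\rho_n]=\sigma_\epsilon^{-2}\,\mathbb E[(y_n-\hat y)\epsilon_n]=1.
$$

Cauchy–Schwarz and exchangeability give

$$
E^*(m)\ge\frac{n}{\mathbb E|\rho|^2}. \tag{S17}
$$

Use tildes for multiplication by $U^\top$. Since $U$ is drawn from $K$ alone and is independent of $(\mathbf s,M,\tilde\epsilon)$, we have $\tilde\rho=\sigma_\epsilon^{-2}\mathbb E[\tilde\epsilon\mid\mathbf s,\tilde y]$. For $a>r$, this gives $\tilde\rho_a=\tilde y_a/\sigma_\epsilon^2$.

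For $a\le r$, write $\tilde y_a=b_aw_a+\tilde\epsilon_a$, with $b_a=\sqrt{ns_a/n_0}$. Gaussian integration by parts, first in $w_a$ and then in $\tilde\epsilon_a$, shows that for smooth test functions $F(\tilde y)$,

$$
\mathbb E[\xi_aF|\mathbf s]=b_a\mathbb E[\partial_aF|\mathbf s]=b_a\sigma_\epsilon^{-2}\mathbb E[\tilde\epsilon_aF|\mathbf s].
$$

Thus $b_a\tilde\rho_a=\mathbb E[\bar\xi_a\mid\mathbf s,\tilde y]$. Combining the two expressions for $\tilde\rho_a$ gives

$$
\tilde\rho_a=\frac{\tilde y_a+b_a\bar q(s_a)\,\mathbb E\big[\bar\xi_a-w_a/\bar q(s_a)\mid\mathbf s,\tilde y\big]}{b_a^2\bar q(s_a)+\sigma_\epsilon^2}.
$$

The coefficient of the conditional expectation is uniformly bounded. For $s_a\in\mathcal S$, we have $b_a^2\bar q(s_a)=(1+o(1))p(s_a)$. The remaining nonzero eigenvalues contribute $o(n)$. Lemma E.1 therefore yields

$$
\mathbb E|\rho-f(K)y|^2=o(n).
$$

By (S16), $n^{-1}\mathbb E|\rho|^2\to\int(p+\sigma_\epsilon^2)^{-1}d\nu$. Substituting in (S17) completes the proof. ∎
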